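# A short proof of robust stability for event-triggered nonlinear moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short proof of the theorem of Krauss, Lopez and Müller that event-triggered moving horizon estimation (ET-MHE) is robustly globally exponentially stable. The assumptions are theirs: the system is exponentially detectable, the cost is built from the detectability parameters, and the horizon is long enough. The estimator optimizes at events and predicts in open loop otherwise. Our proof bounds the cost of the true trajectory by a single induction and uses optimality only at events. It also lowers the constant 24 in the horizon condition to at most 12. In addition, we adapt the argument to a varying horizon length. Finally, two examples show that our coefficient of the initial error is sharp for every positive triggering parameter, and that the error bound can fail if one re-optimizes between events.

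## I. INTRODUCTION

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to a window of recent data. For nonlinear systems that are incrementally input/output-to-state stable (i-IOSS), discounted cost functions lead to robust stability guarantees, cf. [3]–[5]. The basic argument compares the optimal trajectory with the true one, which is a feasible candidate.

When communication is expensive, measurements may be transmitted only at selected times. In the ET-MHE scheme of [2], each event releases a batch of measurements. Krauss, Lopez and Müller [1] reduced this to one measurement per event. Their main result [1, Theorem 1] establishes robust global exponential stability (RGES) under exponential i-IOSS and a lower bound on the horizon length. Its proof, the only one we know of, analyzes an optimization problem at every time step and relies on a proposition that identifies its solution between events. The current error is bounded in terms of two earlier errors. This bound is converted into a maximum and unrolled along both branches, with separate estimates for the initial phases.

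Here, we instead track the cost of the true trajectory. This cost involves just one earlier error, so it can be compared directly with a first-order scalar sequence. The same sequence then bounds the effect of all measurements that were withheld. The proposition, the conversion to a maximum, the branching recursion and the separate initial estimates are no longer needed. Under the same assumptions, we obtain the full statement of [1, Theorem 1] with smaller constants.

Several ingredients are known. The splitting of the i-IOSS inequality into costs follows [4]. The feasibility of the true trajectory and the comparison of missing outputs with an earlier estimate are ideas of [1]. Comparison with an exponential sequence is standard for Halanay-type inequalities, see e.g. [6]. Everything we use is proved below.

Section II fixes the setting, and Section III recalls the estimator. The complete proof of the main theorem is in Section IV. Sections V and VI, on which that proof does not depend, treat the varying horizon length and the two examples.

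## II. PRELIMINARIES AND PROBLEM SETUP

We write $\mathbb I_{[s,t]}$ for the integers in $[s,t]$ and $\|v\|_P^2=v^\top Pv$ for $P\succeq0$. Empty sums are zero, and $0^0=1$. The system is

$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$

where $f$ and $h$ are continuous maps from $\mathbb X\times\mathbb U\times\mathbb W$ into $\mathbb X$ and $\mathbb Y$, respectively. The input $u_t\in\mathbb U$ is known, the disturbance $w_t\in\mathbb W$ is unknown, and $0\in\mathbb W$.

A *trajectory* $z=(x^z,w^z,y^z)$ on $\mathbb I_{[s,t]}$ is a solution of (1) under the applied input, with $x_s^z\in\mathbb X$ and $w_s^z,\dots,w^z_{t-1}\in\mathbb W$. The true trajectory is $z^\circ=(x,w,y)$.

**Assumption 1** (Exponential i-IOSS). There are $P_1,P_2\succ0$, $Q,R\succeq0$ and $\eta\in[0,1)$ such that any two solutions of (1) with a common input satisfy, for all $0\le s\le t$,

$$\|x_t-\tilde x_t\|_{P_1}^2\le\eta^{t-s}\|x_s-\tilde x_s\|_{P_2}^2+\sum_{j=s}^{t-1}\eta^{t-j-1}\big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\big).\tag{2}$$

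By time invariance, this is equivalent to the case $s=0$ assumed in [1].

Let $\lambda:=\lambda_{\max}(P_2,P_1)$ be the largest generalized eigenvalue, so that $\|v\|_{P_2}^2\le\lambda\|v\|_{P_1}^2$. If $\mathbb X$ is a single point, the estimation error is zero and there is nothing to prove. Otherwise, (2) with $s=t$ gives $\lambda\ge1$. We will also use the elementary inequality

$$\|p-q\|_P^2\le2\|p-r\|_P^2+2\|q-r\|_P^2.\tag{3}$$

**Definition 1** (RGES [3]). An estimator with error $e_t:=x_t-\hat x_t$ is RGES if there are $C_x,C_w>0$ and $\lambda_x,\lambda_w\in[0,1)$ such that

$$\|e_t\|\le C_x\lambda_x^t\|e_0\|+C_w\sum_{j=0}^{t-1}\lambda_w^{t-j-1}\|w_j\|$$

for all $t\ge0$, all $x_0,\hat x_0\in\mathbb X$ and all disturbance sequences in $\mathbb W$.

## III. ET-MHE SCHEME

We recall the estimator of [1, Algorithm 1]. Each time $t$ is either an *event* ($\gamma_t=1$) or *silent* ($\gamma_t=0$), and $\gamma_0=1$. At an event $t\ge1$, the estimator receives $y_{t-1}$. Let $\mu_t$ be the last silent time up to and including $t$, with $\mu_t:=0$ if there is none.

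For a horizon length $M$, the window at time $t$ starts at

$$s_t:=\begin{cases}\max\{0,t-M\},&\gamma_t=1,\\ s_{t-1},&\gamma_t=0.\end{cases}\tag{4}$$

Thus $s_t$ is nondecreasing, and $s_t=0$ or $t-s_t\ge M$. The measurements missing from the window have the indices

$$N_t:=\{j\in\mathbb I_{[s_t,t-1]}:\gamma_{j+1}=0\}.$$

Given the triggering parameter $\alpha\ge0$, put $a:=\max\{1,\alpha\}$. The accumulated stage cost and the total cost of a trajectory on $\mathbb I_{[s_t,t]}$ are

$$D_t(z):=\sum_{j=s_t}^{t-1}\eta^{t-j-1}\big(2\|w_j^z\|_Q^2+\gamma_{j+1}\|y_j^z-y_j\|_R^2\big),\tag{5}$$

$$J_t(z):=2\eta^{t-s_t}\|x^z_{s_t}-\hat x_{s_t}\|_{P_2}^2+aD_t(z).\tag{6}$$

At time $t$, the estimator holds a trajectory $\hat z_t=(\hat x_{\cdot|t},\hat w_{\cdot|t},\hat y_{\cdot|t})$ on $\mathbb I_{[s_t,t]}$ and returns $\hat x_t:=\hat x_{t|t}$. Initially, $\hat z_0$ consists of the guess $\hat x_0$ alone.

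At a silent time, $\hat z_t$ is $\hat z_{t-1}$ extended by one step with zero disturbance. This step costs nothing, so

$$D_t(\hat z_t)=\eta D_{t-1}(\hat z_{t-1}),\qquad J_t(\hat z_t)=\eta J_{t-1}(\hat z_{t-1})\qquad\text{if }\gamma_t=0.\tag{7}$$

At an event $t\ge1$, $\hat z_t$ is any minimizer of $J_t$ among the trajectories that satisfy

$$G_t(z):=\sum_{j\in N_t}\eta^{\mu-j-1}\|y_j^z-\hat y_{j|\mu}\|_R^2\le\alpha D_\mu(\hat z_\mu),\qquad\mu=\mu_t.\tag{8}$$

As in [1], the scheme presupposes that a minimizer exists.

It remains to specify the triggering rule. For $t\ge1$, let $\epsilon$ be the last event before $t$. Let $\bar y$ be the output of the disturbance-free trajectory with the same initial time and state as $\hat z_\epsilon$. Then $t$ is silent if and only if

$$\begin{aligned}&2\sum_{j\in N_\epsilon}\eta^{t-j-1}\big(\|y_j-\bar y_j\|_R^2+\|\hat y_{j|\epsilon}-\bar y_j\|_R^2\big)\\&\qquad+\sum_{j=\epsilon}^{t-1}\eta^{t-j-1}\|y_j-h(\hat x_j,u_j,0)\|_R^2<\alpha\eta^{t-\epsilon}D_\epsilon(\hat z_\epsilon).\end{aligned}\tag{9}$$

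**Remark 1.** In the notation of [1], $s_t=t-M_t$ and $D_\epsilon(\hat z_\epsilon)=d_t$. Rule (9) is [1, (14)] with the term containing $p_t$ moved to the left. Constraint (8) is [1, (6)], rewritten using (7) and $\tilde y_{j|\mu-1}=\hat y_{j|\mu}$. At a silent time, $\hat z_t$ is the trajectory that [1, Proposition 1] designates as the solution of the optimization problem. We do not use its optimality, which can in fact fail (Example 2).

## IV. STABILITY ANALYSIS

We now prove the main result. Its last assertion is [1, Theorem 1].

**Theorem 1** (RGES of ET-MHE). *Suppose that Assumption 1 holds. Put $\kappa:=4+8\alpha/a\le12$, let $M$ satisfy $\kappa\lambda\eta^M<1$, and set $\rho:=(\kappa\lambda)^{1/M}\eta\in[\eta,1)$. Then the estimator (4)–(9) satisfies, for all $t\ge0$,*

$$\|e_t\|_{P_1}^2\le\kappa V_t,\qquad V_t:=\rho^t\|e_0\|_{P_2}^2+a\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2,\tag{10}$$

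*and is RGES. In particular, if $24\lambda\eta^M<1$, then*

$$\|e_t\|\le\sqrt{\frac{24\lambda_{\max}(P_2)}{\lambda_{\min}(P_1)}}\,\sqrt\rho^{\,t}\|e_0\|+\sqrt{\frac{3\max\{10\alpha+2,12\}\lambda_{\max}(Q)}{\lambda_{\min}(P_1)}}\sum_{j=0}^{t-1}\sqrt\rho^{\,t-j-1}\|w_j\|.\tag{11}$$

*Proof.* Write $s=s_t$ and $\mu=\mu_t$. The cost of the true trajectory is

$$c_t:=J_t(z^\circ)=2\eta^{t-s}\|e_s\|_{P_2}^2+2a\sum_{j=s}^{t-1}\eta^{t-j-1}\|w_j\|_Q^2.\tag{12}$$

*Step 1: Both $z^\circ$ and $\hat z_t$ satisfy (8), and $J_t(\hat z_t)\le c_t$.*

If $\mu=0$, then $N_t$ is empty and (8) is trivial. Otherwise, (9) holds at time $\mu$, and $N_t\subseteq N_\mu=N_\epsilon\cup\mathbb I_{[\epsilon,\mu-1]}$, where $\epsilon$ is the last event before $\mu$. On these two index sets, $\hat y_{j|\mu}$ equals $\hat y_{j|\epsilon}$ and $h(\hat x_j,u_j,0)$, respectively. Hence the left side of (9) is at least $G_t(z^\circ)$ by (3), and its right side is $\alpha D_\mu(\hat z_\mu)$ by (7). So $z^\circ$ satisfies (8).

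The claims about $\hat z_t$ are trivial at $t=0$. At later events they follow from its feasibility and optimality. At a silent time we have $\mu=t$, so $G_t(\hat z_t)=0$, and inductively $J_t(\hat z_t)=\eta J_{t-1}(\hat z_{t-1})\le\eta c_{t-1}\le c_t$.

*Step 2: The true costs bound the error.*

Apply (2) to $z^\circ$ and $\hat z_t$. Use (3) with $r=\hat x_s$ for the initial states, with $r=0$ for the disturbances, and with $r=\hat y_{j|\mu}$ for the outputs with $j\in N_t$. Since $a\ge1$, this gives

$$\|e_t\|_{P_1}^2\le J_t(z^\circ)+J_t(\hat z_t)+2\eta^{t-\mu}\big(G_t(z^\circ)+G_t(\hat z_t)\big).$$

By Step 1, both values of $G_t$ are at most $\alpha D_\mu(\hat z_\mu)\le\frac\alpha aJ_\mu(\hat z_\mu)\le\frac\alpha ac_\mu$. Therefore

$$\|e_t\|_{P_1}^2\le2c_t+\frac{4\alpha}{a}\,\eta^{t-\mu}c_\mu.\tag{13}$$

*Step 3: $c_t\le2V_t$ and $\|e_t\|_{P_1}^2\le\kappa V_t$.*

Let $t\ge0$ and assume both inequalities at all earlier times. Then $\eta^{t-s}\|e_s\|_{P_2}^2\le\rho^{t-s}V_s$. For $s=0$ this follows from $\eta\le\rho$. For $s>0$ we have $t-s\ge M\ge1$, and it follows from $\|e_s\|_{P_2}^2\le\kappa\lambda V_s$ and $\kappa\lambda\eta^{t-s}\le\rho^{t-s}$. Inserting it into (12) yields

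$$c_t\le2\rho^{t-s}V_s+2a\sum_{j=s}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2=2V_t.$$

Since $\mu\le t$, also $\eta^{t-\mu}c_\mu\le2\rho^{t-\mu}V_\mu\le2V_t$. Now (13) gives $\|e_t\|_{P_1}^2\le(4+8\alpha/a)V_t$. This completes the induction and proves (10).

RGES follows by bounding the quadratic forms in (10) with their extreme eigenvalues and using subadditivity of the square root. So does (11), because $\kappa\le12$ and $\kappa a\le12\max\{1,\alpha\}\le3\max\{10\alpha+2,12\}$. ∎

The condition $12\lambda\eta^M<1$ suffices for every $\alpha$, so the horizon can still be chosen independently of the triggering parameter. For the batch reactor in [1], where $\lambda=1$ and $\eta=0.91$, it lowers the required horizon from 34 to 27. For $\alpha=0$, Theorem 1 recovers the condition $4\lambda\eta^M<1$ of [4] for MHE without triggering.

## V. ET-MHE WITH VARYING HORIZON LENGTH

The variant in [1, Section V] uses the weight $a=\alpha+1$ in (6). At events, it replaces (4) by

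$$s_t:=\max\{0,\ \mu_{t-M},\ \sigma_t-M\}.\tag{14}$$

Here $\sigma_t$ is the largest $\tau\in\mathbb I_{[0,t]}$ such that $\mathbb I_{[\tau-2M+1,\tau]}$ contains no silent time. At silent times, $s_t=s_{t-1}$ as before. Again, $s_t$ is nondecreasing, and $s_t=0$ or $t-s_t\ge M$.

We combine the induction above with the idea of [1, Lemma 2], namely that these windows start at times where a better error bound is available.

**Theorem 2** (RGES with varying horizon length). *Suppose that Assumption 1 holds and $4\lambda\eta^M<1$. Put $\rho:=(4\lambda)^{1/M}\eta$ and $\kappa:=4+8\alpha/(\alpha+1)$. Then this variant satisfies, for all $t\ge0$,*

$$\|e_t\|_{P_1}^2\le\kappa\rho^t\|e_0\|_{P_2}^2+(10\alpha+4)\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2.\tag{15}$$

*Proof.* Steps 1 and 2 apply unchanged. If the true disturbances keep their weight 2 in Step 2, instead of $2a$, then the term $2c_t$ in (13) improves to

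$$b_t:=4\eta^{t-s}\|e_s\|_{P_2}^2+(2a+2)\sum_{j=s}^{t-1}\eta^{t-j-1}\|w_j\|_Q^2.$$

Call $t$ *regular* if it is silent or $N_t=\emptyset$. At such a time, the missing outputs contribute either $G_t(z^\circ)\le\alpha D_t(\hat z_t)$ or zero to (2). Since $a=\alpha+1$, this contribution is absorbed into $J_t(\hat z_t)$. Hence $\|e_t\|_{P_1}^2\le b_t$ for regular $t$.

Every window start $k$ is regular. This is clear if $k$ is zero or silent. Otherwise, $k$ equals the third entry in (14), so $\mathbb I_{[k-M+1,k]}$ contains no silent time. Then $\mu_k=\mu_{k-M}\le s_k$, and $N_k=\emptyset$.

Define $V_t$ as in (10) with the present $a$ and $\rho$, and let

$$U_t:=4\rho^t\|e_0\|_{P_2}^2+(2a+2)\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2\le4V_t.$$

Assume $b_k\le U_k$ for all $k<t$. Since $s$ is regular, the argument of Step 3 gives $4\eta^{t-s}\|e_s\|_{P_2}^2\le\rho^{t-s}U_s$. This implies $b_t\le U_t$ and $c_t\le2V_t$, so both hold for all $t$. The improved form of (13) now yields $\|e_t\|_{P_1}^2\le U_t+\frac{8\alpha}aV_t$, which is (15). ∎

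For comparison, [1, Theorem 2] assumes $8\lambda\eta^M<1$ and states the coefficients $8$ and $10\alpha+12$. If $\alpha\le1$, it follows from (15) because $\kappa\le8$. For arbitrary $\alpha$, it follows at all times $t\ge M$, since the rate $\tilde\rho=2^{1/M}\rho$ used there satisfies $\kappa\rho^t\le6\tilde\rho^{\,t}$. In the remaining case, $\alpha>1$ and $t<M$, the coefficient 8 can fail, as Example 1 shows.

## VI. EXAMPLES

Both examples use one family of systems. Let $\eta\in(0,1)$, $\mathbb X=\mathbb R^2$, $\mathbb Y=\mathbb R$, $\mathbb W=\{0\}$ and $\mathbb U=\{0,1,2,\dots\}$. Take continuous functions $g_0,g_1,g_2:\mathbb R\to\mathbb R$, put $g_j=0$ for $j\ge3$, and define

$$h(x,u)=\eta^{(u+1)/2}g_u(\eta^{-u/2}x^{(1)}),\qquad f(x,u)=\begin{cases}\big(\sqrt\eta\,x^{(1)},\,h(x,u)\big),&u=1,\\ \sqrt\eta\,x,&u\ne1.\end{cases}$$

We have $\|f(x,u)-f(\tilde x,u)\|^2\le\eta\|x-\tilde x\|^2+|h(x,u)-h(\tilde x,u)|^2$. Thus Assumption 1 holds with $P_1=P_2=I$ and $Q=R=1$.

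Choose $u_t=t$, $x_0=(1,0)$, $\hat x_0=(0,0)$, and $M>3$ with $24\eta^M<1$. All windows considered below start at zero. The trajectory from $(\xi,\zeta)$ has outputs $\eta^{(j+1)/2}g_j(\xi)$ and, for $t\ge2$, state $\eta^{t/2}(\xi,g_1(\xi))$. Its normalized cost is

$$\eta^{-t}J_t=2\xi^2+2\zeta^2+a\sum_{j<t}\gamma_{j+1}\big(g_j(\xi)-g_j(1)\big)^2,$$

so every minimizer has $\zeta=0$. The powers of $\eta$ also cancel in (8) and (9), and we omit them there. Moreover, $\bar y_j=\hat y_{j|\epsilon}$. Time 1 is an event because $D_0=0$.

### A. Example 1: Sharpness of the coefficient $\kappa$

Consider either scheme with $\alpha>0$. For $\theta\in(0,1)$, take

$$g_0(\xi)=\sqrt{2\theta|1-\xi^2|/a},\qquad g_1(\xi)=\theta\sqrt{2\alpha/a}\;\xi,\qquad g_2(\xi)=\sqrt{2|(1-\xi)(\xi+\theta)|}.$$

At time 1, the cost $\varphi(\xi)=2\xi^2+2\theta|1-\xi^2|$ is strictly increasing in $|\xi|$. Its minimizer is $0$, and the threshold in (9) becomes $2\theta\alpha/a$. Time 2 is silent because $2\theta^2\alpha/a$ lies below this threshold. Time 3 is an event because $g_2(0)^2=2\theta$ does not.

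The cost at time 3 is $\varphi(\xi)+2a|(1-\xi)(\xi+\theta)|$. It is strictly concave on $[-\theta,1]$, equals $\varphi(\theta)$ at $-\theta$, and exceeds $\varphi(\theta)$ whenever $|\xi|>\theta$. Its unique minimizer is therefore $-\theta$, which satisfies (8) since $\theta^4\le\theta$. Consequently, $\|e_0\|=1$ and

$$\|e_3\|^2=\eta^3(1+\theta)^2(1+2\theta^2\alpha/a)\longrightarrow4+8\alpha/a=\kappa\qquad\text{as }\eta,\theta\to1.$$

Hence, whatever rate $\rho<1$ is used, the coefficient $\kappa$ of the initial error in (10) and (15) cannot be replaced by a smaller system-independent constant. For the varying horizon length, $\kappa>8$ whenever $\alpha>1$. We make no claim that the horizon conditions are optimal.

### B. Example 2: Re-optimization between events

Consider the fixed horizon length with $\alpha=a=1$, and take

$$g_0(\xi)=\sqrt2\,\xi/3,\qquad g_1(\xi)=\max\{0,\,5-100|\xi-\tfrac12|\},\qquad g_2(\xi)=4\xi/3.$$

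The minimizer at time 1 is $\xi_1=0.1$, and the threshold is $0.18$. The left side of (9) is $0$ at time 2 and $1.44$ at time 3. So time 2 is silent and time 3 is an event.

At time 3, the cost $1+4(\xi-\frac12)^2$ is minimized subject to $g_1(\xi)^2\le0.18$. Each minimizer $\xi_3$ has $g_1(\xi_3)^2=0.18$ and $\xi_3<0.55$. The new threshold is $d=2(1-\xi_3)^2>0.4$, while the left side of (9) equals $0.36$ from then on. Thus all times $t\ge4$ are silent.

Suppose now that the problem [1, (5)–(7)] were actually solved at silent times too. Nothing changes up to time 3, and the triggering decisions stay the same. For $t\ge4$, however, the constraint is centered at the previous solution and reads $|g_1(\xi)-g_1(\xi_{t-1})|^2\le d$. The minimizers therefore move toward $\frac12$, with

$$g_1(\xi_t)=\min\{5,\ g_1(\xi_{t-1})+\sqrt d\,\}.$$

In particular, the open-loop extension is not optimal at time 4. Since $g_1(\xi_3)>0.4$ and $\sqrt d>0.6$, we also get $g_1(\xi_{11})=5$. Hence $\|e_{11}\|^2\ge25\eta^{11}$, which violates (11) for $\eta$ close to 1.

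The equivalence of the two implementations asserted through [1, Proposition 1] thus does not hold in general. The bound of [1, Theorem 1] is valid for the estimator implemented in [1, Algorithm 1], which is the one treated in Theorem 1.

## VII. CONCLUSION

For exponentially i-IOSS systems and a sufficiently long horizon, robust stability of the ET-MHE algorithm of [1] follows from one induction on the cost of the true trajectory. A single scalar sequence bounds this cost, the cost of the estimate and the uncertainty about the missing outputs. The argument needs optimality only at events, improves the constants of [1, Theorem 1], and extends to the varying horizon length. Whether the condition $\kappa\lambda\eta^M<1$ for the fixed horizon length can be weakened is left open.
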